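# Optimal Peace Treaties for All-Pay Conflicts with Limited Stakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much diplomacy can achieve in the all-pay model of annexation and trade wars. Two countries with independent private resources arm in secret, and either may then start a costly war. Otherwise they submit to a binding procedure, which may use arms inspections and payments of unrestricted size. When the annexed share is small enough, we give a necessary and sufficient condition for peace, for arbitrary technologies. If it fails and hazard rates are nondecreasing, we give an explicit lower bound on the probability of war. A treaty attains this bound if the countries are identical or their densities are nondecreasing. For identical countries, under the same conditions on stakes and hazard rates, we also find the treaty of least total cost, which can require war even when peace is attainable. For identical countries whose resources range down to zero, we obtain the condition for peace at all stakes.

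## 1. Introduction

A central question in the study of conflict is why countries fight when a settlement would spare both the cost [1]. A standard answer is private information, and mechanism design turns this answer into limits which hold for every form of negotiation [2–4]. These limits are usually derived with military strength held fixed. However, countries choose their strength, and they do so with the coming negotiation in mind.

The all-pay war of Hodler and Yektaş [5] is a natural model of this choice. Each country divides privately known resources between arms and production, and the stronger conquers the weaker. Kang and Unwin [6] let the victor take only a fraction of the loser's production, so as to describe annexations and trade wars. Both papers assume that the conflict takes place. Here we ask whether it must, and how rare it can be made.

We optimize over all institutions that leave each country free to arm in secret and attack, allowing inspections and enforceable payments. For limited stakes, defined in eq. (2), peace is attainable exactly when the cost of war reaches an explicit measure of the uncertainty about resources. Below this threshold we find the least probability of war, for identical countries with a nondecreasing hazard rate and for arbitrary technologies with nondecreasing densities. The latter case includes uniform resources. The closest earlier result is that of Meirowitz, Morelli, Ramsay and Squintani [7], in which arming is a binary choice. We know of no earlier solution with both a continuum of private types and a continuous hidden choice of arms.

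The main idea is that an optimal treaty arms each country against a fictitious attacker, poorer than its real opponent. The all-pay conflict with this attacker supplies both the treaty and the proof that no institution does better.

Section 2 sets up the model, and Section 3 proves an inequality obeyed by every institution. In Section 4 we solve the fictitious conflicts and build treaties from them. Section 5 contains the main theorems. Section 6 treats total cost and unlimited stakes for identical countries, and Section 7 discusses the results and related work.

## 2. Negotiation under Threat of Annexation

In [6], Country $i=1,2$ knows $r_i$ and chooses $b_i\in[0,r_i]$, obtaining strength $\lambda_ib_i$ and production $\beta_i(r_i-b_i)$. Write $\lambda=\lambda_1/\lambda_2$ and $\beta=\beta_1/\beta_2$, and let $j$ denote the opponent of $i$. We call $w_i=\beta_ir_i$ the resources, or type, and $x_i=(\beta_1/\lambda_1+\beta_2/\lambda_2)\lambda_ib_i$ the arms. Production is then
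$$p_i=w_i-c_ix_i,\qquad c_1=\frac{\beta}{\beta+\lambda},\qquad c_2=\frac{\lambda}{\beta+\lambda}.$$
Note that $c_1+c_2=1$. Arms must be *affordable*, meaning $0\le c_ix_i\le w_i$.

The $w_i$ are independent, with continuous positive densities $f_i$ on $I_i=[\underline w_i,\overline w_i]\subset[0,\infty)$. We set $f_i=0$ outside $I_i$, and $S_i(t)=\Pr(w_i>t)$ for all $t\ge0$. The hazard rate is $f_i/S_i$. The countries are *identical* if $\lambda=\beta$ and $f_1=f_2$.

The loser of a war keeps a share $\alpha\in[0,1)$ of its production and cedes the share $\theta=1-\alpha$. Total conquest [5] is $\alpha=0$. The net spoils of Country $i$ are
$$T_i=\theta p_j\mathbf 1\{x_i>x_j\}-\theta p_i\mathbf 1\{x_i<x_j\}=-T_j,\tag{1}$$
and $p_i+T_i$ is the payoff in [6]. Following [1], war also costs Country $i$ an amount $k_i\ge0$, with $K=k_1+k_2>0$. Thus war yields $p_i+T_i-k_i$ and peace yields $p_i$, before any payments.

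An *institution* is a game of the following form.

1. Knowing their resources, the countries may exchange costless unverifiable messages, directly or through a mediator.
2. They choose their arms simultaneously and secretly.
3. Either may attack, in which case there is war and no payment.
4. Otherwise an arbitrary procedure is played. It ends in peace or war, and adds payments $t_i$ to the payoffs, with $t_1+t_2\le0$.

The procedure may inspect arms and may invite countries to display resources. We require only that resources can be *concealed*: a country can behave exactly as it could with smaller resources, with the same effect on its opponent's behaviour, on the occurrence of war and on the payments. As in [8], payments are not limited by wealth.

An *outcome* is a Bayes–Nash equilibrium of an institution, possibly mixed, in which every type optimizes and payments are integrable. In an outcome, let $L_i(w)$ be $w$ minus the expected payoff of type $w$. Let $\ell_i(w)$ be the probability that this type fights and is defeated. The quantities of interest are the probability of war $P$ and the total loss $\mathcal L=EL_1+EL_2$.

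We say that *stakes are limited* if
$$\alpha\,\underline w_i\ \ge\ \theta\,Ew_j\qquad(i=1,2).\tag{2}$$
For an annexed share of 5%, this asks that each country's least possible resources be at least $1/19$ of its rival's mean. Condition (2) implies $\alpha>1/2$ and $\underline w_i>0$.

## 3. A Bound for All Institutions

Let $\mu$ be a measure on the resources and arms of the opponent. Apart from $k_i$, the loss of type $w$ when it fights $\mu$ with arms $y$ is
$$C_i(w,y;\mu)=c_iy-\int T_i\,d\mu .$$

Fix $z\in(0,1]$ and $\nu>0$. A *virtual attacker* for Country $i$ is a measure $\tau_i$ of mass $z$ on affordable pairs $(w,y)$ with $w\in I_i$, whose tail $h_i(t)=\tau_i(w>t)$ satisfies
$$0\le zS_i-h_i\le\nu f_i .\tag{3}$$
Its *value* is
$$V_i=E\Big[\inf_x C_j(w_j,x;\tau_i)\Big]-\int c_iy\,d\tau_i ,$$
where the infimum is over affordable arms. For any law $\sigma_j$ of $(w_j,x_j)$ with affordable arms, eq. (1) gives
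$$\int C_i(w,y;\sigma_j)\,d\tau_i=\int c_iy\,d\tau_i+c_jEx_j-EC_j(w_j,x_j;\tau_i)\le c_jEx_j-V_i .\tag{4}$$
Equality holds exactly when $x_j$ is almost surely a best reply to $\tau_i$.

**Lemma 1.** *For any virtual attackers $\tau_1,\tau_2$ with parameters $(z,\nu)$, every outcome satisfies*
$$(1-z)\mathcal L+(\theta\nu-K)P\ \ge\ V_1+V_2-zK.\tag{5}$$

*Proof.* Type $w$ can imitate any type $w'<w$, and it loses a share $\theta$ of the concealed resources only when defeated. Hence
$$L_i(w)\le L_i(w')+\theta(w-w')\ell_i(w').$$
It follows that $L_i(w)-\theta w$ is nonincreasing and that $L_i'\le\theta\ell_i$ almost everywhere. The increment of a nonincreasing function is at most the integral of its derivative, so $L_i(w)-\theta\int_{\underline w_i}^w\ell_i$ is nonincreasing. Since $h_i\le zS_i$, the mean of this function under $\tau_i/z$ is at least its mean under $f_i$. Therefore
$$zEL_i-\int L_i\,d\tau_i\le\theta\int_{I_i}(zS_i-h_i)\ell_i\le\theta\nu\,E\ell_i .\tag{6}$$

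Next let $\sigma_j$ be the equilibrium law of $(w_j,x_j)$. Country $i$ can draw an independent type from $f_i$ and talk in stage 1 as that type would. This leaves $\sigma_j$ unchanged. It can then choose any affordable $y$ and attack, so
$$L_i(w)\le k_i+C_i(w,y;\sigma_j).\tag{7}$$
Integrating and using eq. (4), we find $\int L_i\,d\tau_i\le zk_i+c_jEx_j-V_i$.

Finally, $E\ell_1+E\ell_2\le P$. Also $\mathcal L\ge c_1Ex_1+c_2Ex_2+KP$, because spoils cancel and $t_1+t_2\le0$. Summing eq. (6) over $i$ gives
$$z\mathcal L\le\theta\nu P+zK+(\mathcal L-KP)-V_1-V_2 ,$$
which is eq. (5). ∎

## 4. Virtual Conflicts and Treaties

Throughout this section stakes are limited. We use the poorest attackers permitted by eq. (3),
$$h_i=(zS_i-\nu f_i)^+ ,\tag{8}$$
and assume that both $h_i$ are nonincreasing. This holds if the hazard rates are nondecreasing. It also holds for any densities if $\nu\ge\bar\nu:=\max_i\max_{I_i}S_i/f_i$, since then $h_i=0$ on $I_i$. Note that $h_i=z$ on $[0,\underline w_i)$.

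Fix the attacker $i$, and call $j$ the defender. Define
$$u_0=\max\{(1-\theta z)^{1/c_j},\,\alpha^{1/c_i}\},$$
$$\phi_i(s)=\max\{u_0,(1-\theta s)^{1/c_j}\},\qquad \phi_j(s)=\max\{u_0,(1-\theta s)^{1/c_i}\}.$$
Put $u_i(t)=\phi_i(h_i(t))$ and $u_j(t)=\phi_j(S_j(t))$. To each *level* $u\in[u_0,1]$ assign the arms
$$X_i(u)=\int_0^\infty\left[\Big(1-\frac{u_i(t)}u\Big)^++\Big(1-\frac{u_j(t)}u\Big)^+\right]dt .\tag{9}$$
This function is continuous and strictly increasing, with $X_i(u_0)=0$.

Index the attackers by a rank $s\in(0,z)$, with Lebesgue measure. Rank $s$ has resources $|\{t\ge0:h_i(t)>s\}|$ and arms $X_i(\phi_i(s))$. This defines a measure $\tau_i$ with tail $h_i$. The defender of type $w$ uses the arms
$$\hat x_j(w)=X_i(u_j(w)),$$
and $\hat\sigma_j$ denotes the resulting law of resources and arms. Finally, set
$$\hat\ell_i=\frac{1-u_i^{c_i}}\theta,\qquad R_i=\theta E[w_j;\hat x_j=0]=\int_0^\infty\big(u_j^{c_i}-1+\theta S_j\big)dt .$$

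**Lemma 2.** *These arms are affordable, and $\tau_i$ and $\hat\sigma_j$ are best replies to each other almost everywhere. The defender's best reply is unique for almost every type. For every $w\in I_i$,*
$$\Lambda_i(w):=\inf_yC_i(w,y;\hat\sigma_j)=\theta\int_0^w\hat\ell_i-R_i .\tag{10}$$
*Moreover, with $g(v)=c_j+c_iv-v^{c_i}$,*
$$c_jE\hat x_j=\frac1\theta\int_0^\infty[g(u_i)+g(u_j)]\,dt,\qquad V_i=c_jE\hat x_j-\theta\int_0^\infty h_i\hat\ell_i\,dt+zR_i .\tag{11}$$

*Proof.* Let $n$ be either side, let $n'$ be the other, and write $X=X_i$. Extend $C_n$ to unaffordable arms by the same formula. Such arms give a payoff $w-C_n<\theta Ew_{n'}\le\alpha w$, by eq. (2), whereas zero arms give at least $\alpha w$. We may therefore maximize without the constraint, and every maximizer is affordable.

At a level $u>u_0$, side $n$ has resources $\omega_n(u)=|\{t\ge0:u_n(t)<u\}|$, and eq. (9) gives $(uX)'=\omega_i+\omega_j$ almost everywhere. The mass of opponents above level $u$ is $(1-u^{c_n})/\theta$. Let $R_n$ be $\theta$ times the total resources of the unarmed opponents. Type $w$ with arms $X(u)$ then obtains
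$$\Pi(u)=(w-c_nX(u))u^{c_n}+R_n+\int_{u_0}^u(\omega_{n'}(v)-c_{n'}X(v))\,d(v^{c_n}).$$
Since $c_n+c_{n'}=1$,
$$\Pi'(u)=c_nu^{c_n-1}\big[w+\omega_{n'}(u)-(uX)'\big]=c_nu^{c_n-1}\big[w-\omega_n(u)\big].$$

Arms above $X(1)$ do strictly worse than $X(1)$, and zero arms give $\Pi(u_0+)-R_n$. As $\omega_n$ is nondecreasing, every prescribed level above $u_0$ is optimal. By the choice of $u_0$, at most one side has positive mass at level $u_0$. For that side $R_n=0$ and the unarmed types satisfy $w\le\omega_n(u)$ for all $u>u_0$, so zero arms are optimal for them. Uniqueness for the defender follows because $\omega_j$ is strictly increasing.

The supremum of the payoff is
$$R_n+wu_0^{c_n}+\int_{u_0}^1(w-\omega_n(v))^+d(v^{c_n})=R_n+\int_0^wu_n(t)^{c_n}dt,$$
which proves eq. (10). The first part of eq. (11) follows from $\theta E\hat x_j=\int_{u_0}^1X\,d(u^{c_i})$ and $c_j\int_v^1(1-v/u)\,d(u^{c_i})=g(v)$. The second follows from equality in eq. (4). ∎

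We now combine the two virtual conflicts. Country $i$ takes its arms $\hat x_i$ from the conflict in which it defends. It takes its defeat probability $\hat\ell_i$ and its loss $\hat L_i=k_i+\Lambda_i$ from the conflict in which it attacks. Put
$$\hat P=\sum_iE\hat\ell_i,\qquad\hat{\mathcal L}=\sum_iE\hat L_i,\qquad B=\hat{\mathcal L}-\sum_ic_iE\hat x_i-K\hat P ,$$
so that $B$ is the budget surplus.

If $\hat\ell_i>0$ then $h_i>0$, and so $zS_i-h_i=\nu f_i$. Thus eq. (6) holds with equality for these quantities, as does eq. (4). Summing as in Lemma 1,
$$(1-z)\hat{\mathcal L}+(\theta\nu-K)\hat P=V_1+V_2-zK+B.\tag{12}$$

A country can only be defeated by a stronger one. Let $G_i(w)=\Pr(\hat x_j(w_j)>\hat x_i(w))$, and consider the following condition.

**(F)** For both $i$ and every $w\in I_i$ with $\hat\ell_i(w)>0$, either $\hat\ell_i(w)<G_i(w)$, or else $\hat\ell_i(w)=G_i(w)=1$ and $\hat x_i(w)=0$.

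Identical countries satisfy (F), since $\hat\ell=h<zS\le\min(S,z)=G$ at every type with $h>0$.

**Lemma 3.** *If (F) holds and $B\ge0$, there is an outcome with arms $\hat x_i$, losses $\hat L_i$ and probability of war $\hat P$.*

*Proof.* We use the following *treaty*, which needs no talk before arming. Each country reports its resources in confidence and has its arms inspected. If some country's arms differ from $\hat x_i$ at its report, there is war and no payment. Otherwise each country is independently *marked* with probability $\pi_i=\hat\ell_i/G_i$, evaluated at its report and taken to be zero where $\hat\ell_i=0$. War occurs exactly when one country is strictly weaker and is marked. Against a compliant opponent, the report $w$ therefore leads to defeat with probability $\hat\ell_i(w)$.

Let $\bar t_i(w)$ be the expected payment needed to make the loss of a compliant type $w$ equal to $\hat L_i(w)$. Then $E\bar t_1+E\bar t_2=-B$. If $\pi_i(w)=1$, then (F) and eq. (10) give $R_i=0$ and $\hat L_i(w)=k_i+\theta w$. This is the loss of an unarmed type that is surely defeated, so $\bar t_i(w)=0$.

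Let $\rho_i=E[1-\pi_i]$, which is positive because $h_i$ vanishes near $\overline w_i$. Payments are made only when neither country is marked, and hence only in peace. They are
$$t_i=\frac{\bar t_i(w_i)}{\rho_j(1-\pi_i(w_i))}-\frac{\bar t_j(w_j)}{\rho_i(1-\pi_j(w_j))}+\frac{E\bar t_j}{\rho_1\rho_2}.$$
These payments are integrable and sum to $-B/(\rho_1\rho_2)\le0$. The report $w$ receives $\bar t_i(w)$ in expectation.

It remains to check deviations. If type $w$ arms and reports as type $w'$, its loss is
$$\hat L_i(w')+\theta(w-w')\hat\ell_i(w')\ge\hat L_i(w),$$
by eq. (10) and because $\hat\ell_i$ is nonincreasing. Every other deviation leads to certain war, with loss at least $k_i+\Lambda_i(w)=\hat L_i(w)$. ∎

## 5. The Least Probability of War

Taking $z=1$ removes $\mathcal L$ from eq. (5). Define
$$m_i(s)=\min\left\{1,\frac{1-(1-\theta s)^{c_i/c_j}}\theta\right\},\qquad M_i(s)=\int_0^sm_i ,$$
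where $c_1/c_2=\beta/\lambda$, and
$$\Phi(\nu)=\sum_i\int_{I_i}m_i\big((S_i-\nu f_i)^+\big)f_i\,dw .$$

**Lemma 4.** *In the setting of Section 4 with $z=1$, we have $\hat P=\Phi(\nu)$ and $V_1+V_2=\theta\int_0^\nu\Phi$.*

*Proof.* For $z=1$ the two virtual conflicts share the same $u_0,\phi_1,\phi_2$, and $1-\phi_i^{c_i}=\theta m_i$. Hence $\hat\ell_i=m_i(h_i)$ and $\hat P=\Phi(\nu)$. By eq. (11), $V_i=\int_0^\infty[a(h_i)+d(S_j)]\,dt$, where
$$a(s)=\frac{g(\phi_i(s))}\theta-s\big(1-\phi_i(s)^{c_i}\big),\qquad d(s)=\frac{g(\phi_j(s))}\theta+\phi_j(s)^{c_i}-1+\theta s .$$
Both functions are continuous, piecewise smooth and zero at $s=0$.

We have $g'(v)=c_i(1-v^{-c_j})$. The coefficient of $\phi_i'$ in $a'$ is therefore $c_i\phi_i^{-c_j}(\phi_i^{c_j}-1+\theta s)/\theta$, which vanishes wherever $\phi_i'\neq0$. Thus $a'=-\theta m_i$.

Where $\phi_j>u_0$, the last three terms of $d$ cancel and $\phi_j'=-\theta\phi_j^{c_j}/c_i$, so $d'=1-\phi_j^{c_j}=\theta m_j$. If $\phi_j=u_0$ on an interval, then $u_0^{c_j}=\alpha$, and there $d'=\theta=\theta m_j$. Summing over the two conflicts,
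$$V_1+V_2=\theta\sum_i\int_{I_i}\big[M_i(S_i)-M_i((S_i-\nu f_i)^+)\big]dw=\theta\int_0^\nu\Phi .\qquad∎$$

**Theorem 1.** *Suppose stakes are limited. An outcome with $P=0$ exists if and only if*
$$K\ \ge\ K^*:=\theta\sum_i\int_{I_i}M_i(S_i(w))\,dw .$$

*Proof.* Take $z=1$ and $\nu=\bar\nu$. Then $V_1+V_2=K^*$, so eq. (5) with $P=0$ gives $K\ge K^*$. Conversely, $\hat\ell_i=0$ on $I_i$, so (F) holds, and eq. (12) gives $B=K-K^*$. Lemma 3 completes the proof. ∎

For identical countries $K^*=\theta\,(E\min(w_1,w_2)-\underline w)$. This is the gap between the spoils a victor expects and the spoils a loser would admit to. In general, as long as eq. (2) holds, adding a publicly known amount to either country's resources leaves $K^*$ unchanged. Since $m_i$ increases with $c_i/c_j$, uncertainty about the country with the comparative disadvantage in aggression carries the greater weight.

**Theorem 2.** *Suppose stakes are limited, the hazard rates are nondecreasing and $0<K<K^*$. There is a unique $\nu\in(0,\bar\nu)$ with*
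$$K\,(1-\Phi(\nu))=\theta\int_0^\nu\big(\Phi(t)-\Phi(\nu)\big)dt ,\tag{13}$$
*and every outcome of every institution has $P\ge\Phi(\nu)>0$. The treaty with parameters $(1,\nu)$ attains this bound in each of the following cases:*

*(a) the countries are identical;*

*(b) each $f_i$ is nondecreasing on $I_i$, with $\lambda$ and $\beta$ arbitrary.*

*Proof.* The functions $m_1,m_2$ are generalized inverses of each other on $[0,1]$, so $\Phi(0)=M_1(1)+M_2(1)=1$. Also $\Phi$ is continuous and $\Phi(\bar\nu)=0$. It is strictly decreasing on $[0,\bar\nu]$, because for $\nu<\bar\nu$ some $S_i-\nu f_i$ takes small positive values on an open set, and $m_i$ is strictly increasing near zero.

Let $Z$ be a random variable with $\Pr(Z>t)=\Phi(t)$. Then $K^*=\theta EZ$, and eq. (13) reads
$$\theta\,E[Z\mid Z\le\nu]=K .$$
The left side increases continuously and strictly from $0$ to $K^*$. So the root is unique, and it satisfies $\theta\nu>K$. By eq. (12) and Lemma 4,
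$$B=K\Pr(Z\le\nu)-\theta E[Z;Z\le\nu],\tag{14}$$
which vanishes at the root. Comparing eqs. (5) and (12) now gives $P\ge\Phi(\nu)$.

By Lemma 3, the bound is attained if (F) holds. This settles case (a).

For case (b), fix $w\in I_i$ with $h_i(w)>0$, and put $u=\phi_i(S_i(w))$ and $v=\phi_i(h_i(w))$, so that $u\le v$. If $v=u_0$, then $h_i(w)<1$ forces $u_0^{c_i}=\alpha$, and the second alternative in (F) holds.

Suppose then that $v>u_0$, so that $u<v$. We have $\hat\ell_i(w)=\Pr(\hat x_j>X_i(v))$, and the defender's level has positive density on $(u_0,1)$. It therefore suffices to show that $X_i(v)$ exceeds $\hat x_i(w)=X_j(u)$. This is clear if $u=u_0$, so let $u>u_0$. By eq. (9),
$$\begin{aligned}X_i(v)-X_j(u)={}&\int_0^\infty\left[\Big(1-\frac{\phi_j(S_j(t))}v\Big)^+-\Big(1-\frac{\phi_j(h_j(t))}u\Big)^+\right]dt\\&+\int_0^w\left[\frac{\phi_i(S_i(t))}u-\frac{\phi_i(h_i(t))}v\right]dt .\end{aligned}$$
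Put $\delta=1/u-1/v>0$. The first integrand is nonnegative, and equals $u_0\delta$ for $t<\underline w_j$. The second equals $u_0\delta$ for $t<\underline w_i$.

For $t\in[\underline w_i,w]$ we claim that the second integrand is at least $-\theta S_i(t)\delta$. If $\phi_i(h_i(t))=u_0$ it is nonnegative. Otherwise put
$$\gamma=1/c_j,\quad Q=1-\theta S_i(w),\quad Q'=1-\theta h_i(w),\quad D=\theta(S_i(t)-S_i(w)).$$
Then $u=Q^\gamma$ and $v=Q'^\gamma$. Since $f_i(t)\le f_i(w)$, we have $1-\theta h_i(t)\le Q'-D$. The integrand is thus at least
$$\Big(1-\frac DQ\Big)^\gamma-\Big(1-\frac D{Q'}\Big)^\gamma\ge-\gamma D\Big(\frac1Q-\frac1{Q'}\Big)\ge-D\delta .$$
Here we used that $y^\gamma$ has slope at most $\gamma$ on $[0,1]$ and at least $\gamma$ on $[1,\infty)$. This proves the claim, and so
$$X_i(v)-X_j(u)\ge\delta\big[u_0(\underline w_1+\underline w_2)-\theta(Ew_i-\underline w_i)\big].$$

Finally, $u_0\ge\alpha^2$ because $\max(c_1,c_2)\ge1/2$. Eq. (2) gives $\alpha\underline w_i\ge\theta\underline w_j$, and hence $\alpha^2(\underline w_1+\underline w_2)\ge\alpha\underline w_j\ge\theta Ew_i$. The bracket is therefore positive. ∎

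The uniform resources on $[\epsilon,1]$ considered in Section 5 of [6] fall under case (b), provided stakes are limited.

**Corollary 1.** *Let each $r_i$ be uniform on $[\epsilon,1]$, put $\Delta_i=\beta_i(1-\epsilon)$, and suppose stakes are limited and $0<K<K^*$. For any $\lambda$ and $\beta$, the least probability of war is*
$$P^*=\Phi(\nu)=\sum_iM_i\big((1-\nu/\Delta_i)^+\big),$$
*with $\nu$ given by eq. (13). For identical countries $K^*=\theta\Delta/3$ and*
$$\frac{2P^*}{1+\sqrt{P^*}}=1-\frac K{K^*}.$$

*Proof.* Substitute $f_i=1/\Delta_i$ in $\Phi$. For identical countries $\Phi(\nu)=(1-\nu/\Delta)^2$, and eq. (13) reduces to the stated relation. ∎

Thus, for identical uniform countries with $K=K^*/2$, no institution brings the probability of war below 41%.

## 6. Further Results for Identical Countries

Preventing war is itself costly, since peace rests on deterrent arms. To minimize the total loss we take $\nu=K/\theta$, which removes $P$ from eq. (5).

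**Theorem 3.** *Suppose the countries are identical, stakes are limited, the hazard rate is nondecreasing and $0<K<2\theta Ew$. With $h=(zS-Kf/\theta)^+$, there is a unique $z\in(0,1)$ such that*
$$K\Big(1-2\int_Ihf\Big)=\theta\int_0^\infty\big[(S-h)^2+(S-z)^+(2-S-z)\big]dt .\tag{15}$$
*The treaty with parameters $(z,K/\theta)$ minimizes $\mathcal L$ over all outcomes. Under it the poorest fraction $1-z$ of types is unarmed, type $w$ is defeated with probability $h(w)$, and*
$$\mathcal L=K+2\theta\int_0^\infty\big[Sh-(S-z)^+\big]dt .\tag{16}$$
*Moreover, there is $\eta>0$ such that for $K^*\le K<K^*+\eta$ every loss-minimizing outcome has $P>0$, although peace is attainable.*

*Proof.* Here $c_i=1/2$ and $g(v)=(1-\sqrt v)^2/2$. Lemma 2 gives
$$\hat\ell_i=h,\qquad R_i=\theta\int_0^\infty(S-z)^+,\qquad c_iE\hat x_i=\frac\theta2\int_0^\infty\big[h^2+\min(S,z)^2\big].$$
It follows that $\hat{\mathcal L}$ is given by eq. (16), and that $B$ is the left side of eq. (15) minus the right side. Differentiating,
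$$\frac{dB}{dz}=2\theta(1-z)\int_0^\infty\big[S^2\mathbf 1\{h>0\}+\mathbf 1\{S>z\}\big]dt>0 .$$
As $z\to0$ we have $B\to K-2\theta Ew<0$. At $z=1$, eq. (14) with $\theta\nu=K$ gives $B>0$. So there is a unique root. Lemma 3 implements the treaty, and eqs. (5) and (12) show that it is optimal.

Suppose $h(\underline w)>0$. A loss-minimizing outcome has equality in every step of Lemma 1. Equality in eq. (4), with uniqueness of the defender's best reply, forces $\sigma_j=\hat\sigma_j$. Equality in eq. (7) then gives $L_i=k_i+\Lambda_i$ for $\tau_i$-almost every type. Now $\tau_i$ has positive mass both at $\underline w$ and above it, and $\Lambda_i(w)>\Lambda_i(\underline w)$ for $w>\underline w$. But $P=0$ would make $L_i$ nonincreasing, by the first step of Lemma 1. Hence $P>0$.

It remains to show that $h(\underline w)>0$ for $K$ near $K^*$. If $h(\underline w)=0$, then $z\le Kf(\underline w)/\theta$, and eq. (15) gives $K\ge K^*+\theta\underline w(1-z)^2$. Along a sequence of such $K$ tending to $K^*$ we would obtain $z\to1$, and so $K^*\ge\theta/f(\underline w)=\theta\bar\nu$. This contradicts $K^*=\theta EZ<\theta\bar\nu$. ∎

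Lemma 1 does not require limited stakes. When resources range down to zero, as in the basic models of [5, 6], the relevant virtual attacker spends everything on arms.

**Theorem 4.** *Suppose the countries are identical and $\underline w=0$, and let $\alpha\in[0,1)$ be arbitrary. An outcome with $P=0$ exists if and only if*
$$K\ \ge\ 2E\big[w\,(1-e^{-\theta S(w)})\big].$$

*Proof.* Measure arms by their cost. Let $\omega(v)$ be the $v$-quantile of resources, and put
$$y(v)=\theta\int_0^ve^{-\theta(v-s)}\omega(s)\,ds .$$
Then $y'=\theta(\omega-y)>0$ for $v>0$, and the stated threshold is $2Y$, where $Y=\int_0^1y$. Let $\sigma$ be the law under which type $\omega(v)$ spends $y(v)$. Against $\sigma$, spending $y(v)$ captures $\theta\int_0^v(\omega-y)=y(v)$ in expectation. Hence $C_i(w,y;\sigma)\ge0$ for all affordable $y$, with equality when $w=y\le y(1)$.

Suppose $K\ge2Y$. Prescribe peace whenever both inspected expenditures are at most $y(1)$, with payments $t_i=y_i-y_j+Y-k_i$. Otherwise prescribe war without payments. The payments sum to $2Y-K\le0$. Against $\sigma$, every compliant choice has expected loss $k_i$, while war has loss at least $k_i$. So $\sigma$ is played in a peaceful equilibrium.

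Conversely, let $\tau_i$ place mass $e^{-\theta(1-v)}dv$ on the type $y(v)$, for $0<v<1$, and let this type spend all its resources on arms. Place the rest of a unit mass at $(0,0)$. The tail at $y(v)$ is at most $1-v=S(\omega(v))\le S(y(v))$, so eq. (3) holds with $z=1$ and $\nu=\bar\nu$.

A defender of type $w$ who spends $y(v)$ obtains $(w-y(v))e^{-\theta(1-v)}$, whose derivative has the sign of $w-\omega(v)$. Thus $\sigma$ is a best reply, and equality in eq. (4) gives $V_i=Y$. Lemma 1 with $P=0$ yields $K\ge2Y$. ∎

For total conquest with resources uniform on $[0,1]$, the threshold is $1-2/e$.

## 7. Discussion

Limits to negotiation with given strengths were obtained in [2–4]. Hidden arming as a cause of war is studied in [7, 9], and settlements conditioned on arms under complete information in [10]. In [11–13] an all-pay contest is played after talks fail, so that peace requires no arms. Here arming comes first, and peace must pay for its own deterrent. That deterrence can cost more than fighting is a known idea [14]. Theorem 3 shows that it persists under the best institution.

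Several ingredients of the proofs come from earlier work. The power-law matching of ranks behind Lemma 2 appears in [5, 6] for uniform resources. Eq. (8) is analogous to the virtual valuations of [8, 15], and the use of a measure to weight participation constraints follows [16]. The zero-sum structure in eq. (4) and the imitation of a random type in eq. (7) have counterparts in Pavlov's study of communication in all-pay auctions [17]. The payments in Lemma 3 adapt those of [18].

Under the treaties of Theorems 2 and 3, war serves to stop rich countries from pleading poverty, and defeat falls on those who report little. Inspections also matter. Without verification of arms or resources, no country arms if war never occurs (compare [9]). Eq. (7) and $\mathcal L\ge0$ then show that peace requires $K\ge\theta(Ew_1+Ew_2)$. For identical uniform countries with limited stakes, this is more than three times $K^*$. In the trade war reading of [6], arms are preparations to impose tariffs, and payments are trade concessions.

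The lower bounds remain valid if payments are capped, if inspections are unavailable, or if a country may reject the final settlement. Our treaties do use inspections and a binding verdict, and their payments may exceed a country's production. We have not determined whether the bounds can be attained without these powers. Below the peace threshold, the least probability of war also remains open when eq. (2) fails, and outside the two cases of Theorem 2.
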